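\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Work and depth of statistical inverse problems]{Work and depth of
statistical inverse problems under general source conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax error in linear statistical inverse problems when the
operator and its adjoint can only be applied to vectors, at most $N$ times in
total and in at most $R$ parallel rounds. The result covers every index function
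and every bound on the singular numbers that decays at least like a power. It is
sharp up to constant factors in the error, in $N$ and in $R$. The lower bounds
hold for all adaptive randomized algorithms. They are attained by a smoothed
truncated series estimator, evaluated in a block Krylov space. Examples show
what the statistical minimax rate costs, and how much of this cost can be
parallelized.
\end{abstract}

\maketitle

\section{Introduction}

Let $T\colon X\to Y$ be a linear operator between Euclidean spaces, and let
$x\in X$ be observed through
\begin{equation}\label{eq:model}
y=Tx+\sigma\xi ,
\end{equation}
where $\xi$ is a standard Gaussian vector and $\sigma\ge0$. The dimensions are
finite but arbitrary, and no constant below depends on them. Thus $T$ may be any
discretization of a compact operator, however fine.

\begin{definition}[source set]
An index function is a continuous non-decreasing function $\varphi$ on
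$[0,\infty)$ with $\varphi(0)=0$. Its source set is
$A_\varphi(T)=\{\varphi(T^*T)v:\ |v|\le1\}$.
\end{definition}

For a known operator with singular numbers $s_1\ge s_2\ge\dots$, Ding and Math\'e
\cite{DM} showed that the squared minimax error on the source set has the order
\begin{equation}\label{eq:DM}
\inf_{D\ge0}\big\{\varphi^2(s_{D+1}^2)+\sigma^2\rho_D^2\big\},
\qquad \rho_D^2=\sum_{j\le D}s_j^{-2}.
\end{equation}
It is attained by the truncated series estimator, which uses $D$ singular
vectors. In large problems these are rarely available. One has routines that
apply $T$ and $T^*$, and the calls to them dominate the cost. We ask what
replaces \eqref{eq:DM} when the calls are counted.

\begin{definition}[work and depth]
An algorithm receives $y$ and proceeds in rounds. In each round it submits
vectors $q\in X$ and $w\in Y$, and obtains the values $Tq$ and $T^*w$. The
submitted vectors and the final output $\hat x$ are arbitrary measurable
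functions of $y$, of earlier answers and of random numbers. The algorithm has
\emph{work} $N$ and \emph{depth} $R$ if it submits at most $N$ vectors in at most
$R$ rounds.
\end{definition}

\begin{definition}[class of operators]
Let $(s_j)_{j\ge1}$ be positive numbers such that $j^ps_j$ is non-increasing for
some $p>0$. The class $\mathcal T$ consists of all operators whose singular
numbers satisfy $s_j(T)\le s_j$ for all $j$. We write $D(t)=\#\{j: s_j\ge t\}$.
\end{definition}

Algorithms may depend on $(s_j)$, $\varphi$ and $\sigma$. For $1\le R\le N$ put
\[
e(\sigma;N,R)=\inf\ \sup_{T\in\mathcal T}\ \sup_{x\in A_\varphi(T)}
\big(\E|\hat x-x|^2\big)^{1/2},
\]
with the infimum over all algorithms of work $N$ and depth $R$. Two quantities
describe this error. The first is due to the noise:
\[
\alpha(\sigma)=\sup_{t>0}\ \min\big\{\varphi(t^2),\ \sigma\sqrt{D(t)}/t\big\}.
\]
The second is due to the budget. For $\varepsilon>0$ let
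$L(t)=\log_+\big(\varphi(t^2)/\varepsilon\big)$, and let $\beta(N,R)$ be the
infimum of those $\varepsilon$ for which both
\begin{align}
&s_N\int_0^{s_N}\frac{L(t)}{t^2}\,dt\le R,\tag{A}\label{eq:A}\\
&L(t)\le R\log(\ee t/s_N)\quad\text{for }s_N\le t\le s_R.\tag{B}\label{eq:B}
\end{align}

\begin{theorem}
There is an integer $C$, depending only on $p$, such that for every index
function, every $\sigma\ge0$ and all $1\le R\le N$,
\begin{align*}
e(\sigma;CN,CR)&\le C\big(\alpha(\sigma)+\beta(N,R)\big),\\
e(\sigma;N,R)&\ge C^{-1}\big(\alpha(\sigma)+\beta(CN,CR)\big).
\end{align*}
\end{theorem}

The work enters only through the singular number $s_N$. Condition \eqref{eq:A}
gives the depth needed to resolve the spectrum below $s_N$. Condition
\eqref{eq:B} gives the depth needed to separate the larger singular numbers from
it. For index functions of finite order the result takes a simple form.

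\begin{corollary}
Let $s_j=j^{-p}$, and let $\varphi(4t)\le K\varphi(t)$ for all $t$. Then, for
$R_0\le R\le N$,
\[
e^2(\sigma;N,R)\asymp
\inf_{D\ge0}\big\{\varphi^2(s_{D+1}^2)+\sigma^2\rho_D^2\big\}
+\varphi^2\big(s_N^2/R^2\big).
\]
The number $R_0$ and the implied constants depend only on $p$ and $K$.
\end{corollary}

For a power $\varphi$, let $D_*$ be the optimal truncation level in
\eqref{eq:DM}. The statistical rate is then attainable exactly when
$NR^{1/p}\gtrsim D_*$. The least work is of order $D_*^{p/(p+1)}$, and it is
possible only with depth of the same order. At bounded depth the work is of order
$D_*$.

\section{Proof of the theorem}

The theorem follows from four assertions, with $C$ large and $c>0$ small.
\begin{enumerate}
\item We have $e(\sigma;N,R)\ge c\,\alpha(\sigma)$.
\item If $\varepsilon\ge\alpha(\sigma)$ satisfies \eqref{eq:A} and \eqref{eq:B},
then $e(\sigma;CN,CR)\le C\varepsilon$.
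\item If \eqref{eq:A} fails for the pair $(CN,CR)$, then
$e(\sigma;N,R)\ge c\varepsilon$.
\item The same holds if \eqref{eq:B} fails for the pair $(CN,CR)$.
\end{enumerate}
The letters $c,C$ may change from line to line, and depend at most on $p$.

We use the following facts on an $m\times n$ standard Gaussian matrix $G$ with
$m\ge n$; see \cite[Thm.~II.13]{DS} and \cite[Prop.~10.2]{HMT}. We have
$\E\|G\|\le\sqrt m+\sqrt n$. Except with probability $2\ee^{-u^2/2}$, all
singular numbers lie within $\sqrt n+u$ of $\sqrt m$. If $m\ge n+2$, then
$\E(G^*G)^{-1}=I/(m-n-1)$. If also $n\ge2$, the pseudoinverse satisfies
$\E\|G^+\|\le\ee\sqrt m/(m-n)$.

We also use that a polynomial $r$ of degree at most $n$ obeys
\begin{equation}\label{eq:extra}
|r(0)|\le(4\ee)^n\max_{0\le j\le n}\big|r\big(\mu(1+j/n)\big)\big|,
\qquad\mu>0 .
\end{equation}
Indeed, the $j$th Lagrange polynomial is at most $(2n)^n/(j!(n-j)!)$ in modulus
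at zero.

The first assertion is the hyperrectangle argument of \cite{DLM}. Take $T=tI$ in
dimension $D=D(t)\ge1$. Give $x$ independent symmetric coordinates of modulus
$\min\{\varphi(t^2)/\sqrt D,\sigma/t\}$. Each sign is guessed wrongly with
probability at least $\mathbb P(\xi_1>1)$, and the assertion follows.

\medskip

We turn to the second assertion. If $\varphi(s_1^2)\le\ee\varepsilon$, the output
$0$ suffices. Otherwise choose $t_*<s_1$ with $\varphi(t_*^2)=\ee\varepsilon$.
Since $\varepsilon\ge\alpha(\sigma)$,
\begin{equation}\label{eq:noise}
D(t_*)\ge1\quad\text{and}\quad\sigma^2D(t_*)\le\varepsilon^2t_*^2 .
\end{equation}
We rescale \eqref{eq:model} so that $S:=s_N=12$, and put $B=\max\{S,t_*\}$. With
$n=\lceil12^{1/p}\rceil N$ we have $s_n\le1$. Fix the least integer $\nu$ with
$(4\nu-2)p\ge2$.

\begin{lemma}\label{lem:filter}
There is a polynomial $r_0$ such that, for $0\le t\le B$,
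\[
0\le r_0(t^2)\le1,\qquad r_0(t^2)\varphi(t^2)\le\ee\varepsilon,\qquad
1-r_0(t^2)\le C(t/t_*)^{2\nu},
\]
and such that $|r_0(z)|\le C^R$ for complex $|z|\le B^2$.
\end{lemma}

\begin{proof}
If $t_*\ge S$, take $r_0=1$. Otherwise consider the points $t_i=2^it_*<S$,
$i\ge0$. Put $m_i=\lceil4S/t_i\rceil$ and
\[
h_i(t^2)=\Big(\frac{\sin m_i\theta}{m_i\sin\theta}\Big)^2,\qquad t=S\sin\theta .
\]
This Fej\'er kernel is a polynomial of degree $m_i-1$ in $t^2$. For $t\le S$ it
lies in $[0,1]$, it is at most $1/16$ if $t\ge t_i$, and
$1-h_i\le2m_i^2\sin^2\theta\le50t^2/t_i^2$.

Let $\Phi_l(u)$ be the probability of at least $l$ successes in $2l-1$ trials
with success probability $u$. Then $\Phi_l(u)\le(4u)^l$ and
$1-\Phi_l(u)=\Phi_l(1-u)$. Set
\[
r_0=\prod_i\Phi_{l_i}(h_i),\qquad l_i=\nu+\big\lceil L(\min\{2t_i,S\})\big\rceil .
\]
For $t_i\le t\le\min\{2t_i,S\}$ we get $r_0(t^2)\le4^{-l_i}\le\ee^{-L(t)}$. Also
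$1-r_0(t^2)\le\sum_i(200t^2/t_i^2)^\nu$. This gives the three bounds on $[0,S]$.

The degree of $r_0$ is at most
\[
C\sum_i\frac{l_iS}{t_i}\le
C\Big(\frac S{t_*}+S\int_0^S\frac{L(t)}{t^2}\,dt+L(S)\Big)\le CR .
\]
Here $L(S)\le R$ by \eqref{eq:B}, and $S/t_*\le R+1$ by \eqref{eq:A}, because
$L\ge1$ on $[t_*,S]$. By Bernstein's growth inequality,
$|r_0(z)|\le7^{\deg r_0}$ for $|z|\le S^2$.
\end{proof}

The next lemma lets $k$ random vectors remove about $kR$ singular numbers in $R$
steps. It requires no gaps between them. For a polynomial
$w(a)=\sum_{i\le R}c_ia^i$ with vector coefficients, write
$\|w\|^2=\sum|c_i|^2$.

\begin{lemma}\label{lem:interp}
Let $a_1,\dots,a_n\in(0,1]$, and let $g_1,\dots,g_n$ be independent standard
Gaussian vectors in $\R^k$, where $k\ge8$ is even and $(R+1)k>2n$. Then there are
a random monic polynomial $\Pi$ of degree $R$ with all zeros in $[0,1]$, and
random $\R^k$-valued polynomials $w_1,\dots,w_n$ of degree at most $R$, such that
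\[
\scalar{g_i}{w_j(a_i)}=\Pi(a_j)\delta_{ij},\qquad\E\|w_j\|^2\le4\cdot16^R/k .
\]
Changing the sign of $g_j$ changes the sign of $w_j$, and leaves $\Pi$ and the
other $w_i$ unchanged.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the space of $\R^k$-valued polynomials $w$ of degree at most
$R$ with $\scalar{g_i}{w(a_i)}=0$ for all $i$. Its codimension is at most $n$.
Let $\tau(a)$ be the $(k/2+1)$st largest singular number of the map
$w\mapsto w(a)$ on $\mathcal V$. We first find $\Pi$ with
\begin{equation}\label{eq:Pi}
|\Pi(a_j)|\le4^R\tau(a_j)\quad\text{for all }j .
\end{equation}
If the $a_j$ take at most $R$ values, let $\Pi$ vanish at all of them.

Otherwise consider distinct values $b_0,\dots,b_R$ among the $a_j$, and put
$\Pi_i(a)=\prod_{l\ne i}(a-b_l)$. For each $i$ there is a subspace
$Y_i\subset\R^k$ of dimension $k/2$ with $|P_{Y_i}w(b_i)|\le\tau(b_i)\|w\|$ on
$\mathcal V$. The polynomials $\sum_iu_i\Pi_i$ with $u_i\in Y_i$ form a space of
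dimension $(R+1)k/2>n$. Hence one of them, $w\neq0$, lies in $\mathcal V$. It
satisfies
\[
|u_i|\,|\Pi_i(b_i)|\le\tau(b_i)\|w\|,\qquad\|w\|\le2^R\sum_i|u_i| .
\]
So $|\Pi_i(b_i)|\le(R+1)2^R\tau(b_i)\le4^R\tau(b_i)$ for some $i$.

Now let $\eta>0$, and choose the $b_l$ to maximize
$\prod_{l<l'}|b_l-b_{l'}|\big/\prod_l(\tau(b_l)+\eta)$. Exchanging $b_i$ for
$a_j$ shows that
\[
\frac{|\Pi_i(a_j)|}{\tau(a_j)+\eta}\le\frac{|\Pi_i(b_i)|}{\tau(b_i)+\eta}\le4^R .
\]
There are only finitely many candidates $\Pi_i$, so one of them satisfies
\eqref{eq:Pi}. We take the first such candidate in a fixed order. It depends on
the $g_j$ only through $\mathcal V$.

Let $\mathcal V_j\supset\mathcal V$ be defined by the constraints with $i\ne j$,
and let $E_j$ be the evaluation at $a_j$ on $\mathcal V_j$. Let $P_j$ project
onto the leading $k/2$ eigenvectors of $E_jE_j^*$. Then $P_j$ is independent of
$g_j$, and $|E_j^*g_j|\ge\tau(a_j)|P_jg_j|$. Put $w_j=0$ if $\Pi(a_j)=0$, and
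$w_j=\Pi(a_j)E_j^*g_j/|E_j^*g_j|^2$ otherwise. By \eqref{eq:Pi},
$\|w_j\|\le4^R/|P_jg_j|$. Finally $\E|P_jg_j|^{-2}=1/(k/2-2)\le4/k$.
\end{proof}

We now describe the estimator. Let $W=TT^*$ and $k=8+2\lceil n/R\rceil$, and let
$M\ge R+1/p$ be an integer to be fixed below. Draw independent standard Gaussian
vectors $g^1,\dots,g^k\in Y$. Let $\mathcal K$ be the complex span of
\[
W^iy,\ W^ig^1,\dots,W^ig^k,\qquad0\le i\le2M+2R .
\]
With depth $O(M)$ and work $O(Mk)$ we know $T^*$ and $W$ on $\mathcal K$. No
further calls are made.

For $z\notin[0,\infty)$ let $v(z)\in\mathcal K$ minimize the norm of the residual
$d(z)=y-(W-z)v(z)$. For $\mu>0$ put
\[
\mathcal E^2(\mu)=\frac1{2\pi}\int_0^{2\pi}|\ee^{i\theta}-1|^2\,
|d(\mu\ee^{i\theta})|^2\,d\theta .
\]
For $l=1,2,3$ let $\mu_l$ minimize $\mathcal E$ on the grid
$4^{-l}B^2\big(1+j/(2R)\big)$, $0\le j\le2R$. Let
$\omega_l=\prod_{l'\ne l}(\mu_l-\mu_{l'})^{-1}$ be the weights of the second
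divided difference, so that $|\omega_l|\le CB^{-4}$. The output is
\begin{equation}\label{eq:estimator}
\hat x=\sum_{l=1}^3\frac{\omega_l}{2\pi i}\oint_{|z|=\mu_l}
\frac{(\mu_l-z)^2r_0(z)}{z}\,T^*v(z)\,dz .
\end{equation}
It is real, since $v(\bar z)=\overline{v(z)}$. For $|z|=\mu$ and $\lambda\ge0$ we
have
\begin{equation}\label{eq:circle}
|z-\mu|\le2|z-\lambda|,\qquad\sqrt\lambda\,|z-\mu|\le4\sqrt\mu\,|z-\lambda| .
\end{equation}
In particular the integrands are bounded.

\begin{lemma}\label{lem:residual}
For $T\in\mathcal T$, $x\in A_\varphi(T)$ and $l=1,2,3$,
\[
\E\,\mathcal E^2(\mu_l)\le C^R(B^2/64)^{-2M}(\varepsilon^2+\sigma^2n),
\]
where $C$ does not depend on $M$.
\end{lemma}

\begin{proof}
Use an eigenbasis of $W$, with eigenvalues $\lambda_j$. Let $y_j$ be the
coordinates of $y$, and let $g_j\in\R^k$ collect the $j$th coordinates of
$g^1,\dots,g^k$. At most $n$ eigenvalues exceed $1$. Apply
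Lemma~\ref{lem:interp} to these, with $a_j=1/\lambda_j$.

Fewer than $R$ eigenvalues exceed $s_R^2$. Let $\rho_0(\lambda)$ be the product
of $1-\lambda/\lambda_j$ over those, and put
$\rho(\lambda)=\rho_0(\lambda)\lambda^R\Pi(1/\lambda)$. This is a product of at
most $2R$ factors $1-a\lambda$ with $a\in[0,1]$. By \eqref{eq:extra} the $l$th
grid contains a point $\mu$, determined by $\rho$, with
$|\rho(\mu)|\ge(4\ee)^{-2R}$. Then $|\rho(z)|\ge(4\ee)^{-2R}$ on the whole circle
$|z|=\mu$. It suffices to bound $\E\,\mathcal E^2(\mu)$.

Fix $z=\mu\ee^{i\theta}\ne\mu$. Set
\[
r(\lambda)=\Big(\frac\lambda z\Big)^M\frac{\rho(\lambda)}{\rho(z)},\qquad
q(\lambda)=(\lambda-z)\lambda^{2M+2R}w(1/\lambda),\qquad
w=\sum_{\lambda_j>1}\gamma_jw_j,
\]
where
\[
\gamma_j=-\frac{\rho_0(\lambda_j)\,y_j}{z^M\rho(z)(\lambda_j-z)\lambda_j^{M+R}} .
\]
Since $r(z)=1$ and $q(z)=0$, the vector with coordinates
$r(\lambda_j)y_j+\scalar{g_j}{q(\lambda_j)}$ is the residual of an element of
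$\mathcal K$. Here the pairing is bilinear. By the choice of $\gamma_j$, these
coordinates vanish for $\lambda_j>1$. For $\lambda_j\le1$ we have
\[
|r(\lambda_j)|\le C^R(\lambda_j/\mu)^M,\qquad
|q(\lambda_j)|\le2\mu\sqrt{R+1}\,\lambda_j^M\|w\| ,
\]
and $g_j$ is independent of $\mu$ and $w$. Moreover
\[
\sum_{\lambda_j\le1}\lambda_j^{2M}\le n+\sum_{j>n}(n/j)^{4Mp}\le2n .
\]

We have $\gamma_j=0$ for $\lambda_j>s_R^2$. Otherwise \eqref{eq:circle} gives
$|z-\mu||\gamma_j|\le C^R(\mu\lambda_j)^{-M}|y_j|$. The numbers $\mu$ and
$\gamma_j$ do not depend on the signs of the $g_i$. Hence the mixed terms in
$|z-\mu|^2\|w\|^2$ have mean zero. As $n/k\le R$ and $\mu\ge B^2/64$, we obtain
\[
\E\,\mathcal E^2(\mu)\le C^R(B^2/64)^{-2M}
\sum_{\lambda_j\le s_R^2}\min\{\lambda_j,1/\lambda_j\}^{2M}\,\E y_j^2 .
\]
The noise contributes at most $3\sigma^2n$ to this sum. By \eqref{eq:B},
$\varphi(\lambda)\le\varepsilon\ee^R\max\{1,\lambda\}^{R/2}$ for
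$\lambda\le s_R^2$. So the signal contributes at most $\varepsilon^2\ee^{2R}$.
\end{proof}

To finish the second assertion, let $\tilde x$ be given by \eqref{eq:estimator}
with $(W-z)^{-1}y$ in place of $v(z)$. The residue theorem yields
\[
\tilde x=T^*f(W)y,\qquad f(\lambda)=\frac{1-\chi(\lambda)r_0(\lambda)}\lambda,
\qquad\chi(\lambda)=\sum_l\omega_l(\mu_l-\lambda)_+^2 .
\]
The spline $\chi$ takes values in $[0,1]$. It equals $1$ for $\lambda\le B^2/64$,
and $0$ for $\lambda\ge B^2$. By Lemma~\ref{lem:filter},
$|\chi r_0(T^*T)x|\le\ee\varepsilon$. Also, for every choice of the $\mu_l$,
\[
0\le1-(\chi r_0)(t^2)\le C\min\{1,(t/t_*)^{2\nu}\}.
\]
For $j>D(t_*)$ we have $s_j\le t_*(2D(t_*)/j)^p$. Together with \eqref{eq:noise}
this gives
\[
\E|\tilde x-x|^2\le C\varepsilon^2+
\frac{C\sigma^2}{t_*^2}\sum_j\min\{1,(s_j/t_*)^{4\nu-2}\}\le C\varepsilon^2 .
\]

Next, $(W-z)^{-1}y-v(z)=(W-z)^{-1}d(z)$. So \eqref{eq:circle} and
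Lemma~\ref{lem:filter} give
\[
|\hat x-\tilde x|\le C^RB^{-1}\sum_l\mathcal E(\mu_l).
\]
The decay of $(s_j)$ implies $N\le2D(t_*)(B/S)^{1/p}$, and therefore
$\sigma^2n\le C\varepsilon^2B^{2+1/p}$. By Lemma~\ref{lem:residual},
\[
\E|\hat x-\tilde x|^2\le C^R(B^2/64)^{-2M}B^{1/p}\varepsilon^2 .
\]
Since $B^2/64>2$, this is at most $\varepsilon^2$ when $M$ is a large multiple of
$R$, depending only on $p$. The depth is then $O(R)$ and the work is
$O(Rk)=O(N)$. This proves the second assertion.

\medskip

For the remaining lower bounds we draw $(T,x)$ at random and give the algorithm
the exact data $Tx$. We count the noise among its random numbers, and fix these
by conditioning. We use the following consequence of orthogonal invariance. If a
Gaussian matrix is revealed on adaptively chosen subspaces, then the block
between their orthogonal complements keeps its original law, given everything
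revealed. The same holds in the Gaussian orthogonal ensemble. We write $P_V$ for
the orthogonal projection onto $V$.

\begin{lemma}\label{lem:edge}
Let $\psi$ be a polynomial of degree at most $n$ with $\psi(0)=1$. Put
$d=10(N+n)$, and let $B\le s_d$ and $0<t_0\le B/2000$. Then
\[
e(\sigma;N,R)\ge c\,\exp\Big(-\frac{1000(R+n)t_0}B\Big)
\inf_{t_0\le t\le B}\frac{\varphi(t^2)}{|\psi(t^2)|}.
\]
\end{lemma}

\begin{proof}
Denote the infimum by $\zeta$; we may assume $\zeta>0$. Let
$m=\lceil1000dt_0/B\rceil+1$, so that $2\le m\le d$. Let $G$ be a $d\times(d+m)$
standard Gaussian matrix. Put
\[
T=\gamma G,\qquad\gamma=\frac B{25\sqrt d},\qquad x=\psi(T^*T)T^+b,
\]
where $b$ is a fixed vector of norm $\gamma\zeta\sqrt{(m-1)/10}$. By Markov's
inequality, each of the events
\begin{equation}\label{eq:events}
\|G\|\le25\sqrt d,\qquad\|G^+\|\le40\sqrt d/m,\qquad|T^+b|\le\zeta
\end{equation}
has probability at least $0.9$. When all three occur, the $d$ singular numbers of
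$T$ lie in $[t_0,B]$. Then $T\in\mathcal T$ and $x\in A_\varphi(T)$.

Let $U\subset\R^d$ and $V\subset\R^{d+m}$ be the subspaces on which $G^*$ and
$G$, respectively, have been revealed. Whenever $G^*$ is applied to a vector, we
also reveal $G$ on the answer. Thus $G^*U\subset V$ after each round. We prepend
$n$ rounds with the single queries $(TT^*)^ib$, $i<n$. They determine the data
$Tx=\psi(TT^*)b$, and they ensure $x-T^+b\in V$. There are now $R+n$ rounds, and
always $\dim V\le d/10$.

Consider the affine space and its linear span
\[
\mathcal A=(b+GV)\cap U^\perp,\qquad E=\operatorname{span}\mathcal A .
\]
The map $P_UG\colon V\to U$ is onto, so $\dim E\le\dim V-\dim U+1$. Let $f$ be
the shortest vector with $\scalar fr=1$ for all $r\in\mathcal A$. It lies in $E$,
and initially $f=b/|b|^2$. We show that $f$ continues to exist and grows slowly.

Consider a round with $a$ queries. First $U$ grows to $U'=U\oplus U_1$, and $G^*$
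is revealed on $U_1$. Then $V$ grows to $V'=V\oplus V_1$, and $G$ is revealed on
$V_1$. Both $U_1$ and $V_1$ have dimension at most $a$. Write $f=f_1+f_2$ with
$f_1\in U_1$ and $f_2\perp U'$. The space $H=(U'+E)^\perp$ is orthogonal to
$f_2$, and has dimension at least $d-\dim V-a-1$. Let $h$ be the shortest vector
in $H$ with
\[
P_{V_1}G^*h=-P_{V_1}G^*f .
\]

Every element of the new affine space has the form $r'=r+Gv_1$ with
$r\in\mathcal A$ and $v_1\in V_1$, because $GV_1\perp U$. As $r'\perp U_1$,
\[
\scalar{f_2+h}{r'}=\scalar{f+h}{r+Gv_1}=1 .
\]
So the new vector $f'$ exists, and $|f'|^2\le|f_2|^2+|h|^2$.

Take expectations given the past. The vector $P_{V_1}G^*f_1=P_{V^\perp}G^*f_1$
has mean square $(d+m-\dim V)|f_1|^2$. Given $G^*$ on $U_1$, the vector
$P_{V_1}G^*f_2$ is centered, with mean square at most $a|f_2|^2$. The block of
$G$ from $V_1$ to $H$ is then standard Gaussian and independent of this vector.
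The formula for $\E(G^*G)^{-1}$ gives
\[
\E|h|^2\le\frac{(d+m-\dim V)|f_1|^2+a|f_2|^2}{d-\dim V-2a-2}.
\]
The denominator is at least $d/2$. Hence
\[
\E|f'|^2\le|f|^2\exp\big(2(m+2a+2)/d\big).
\]
The number $a$ is known before its round, and these numbers sum to at most
$d/10$. After the last round, therefore,
\[
\E|f|^2\le|b|^{-2}\exp\big(2m(R+n)/d+1\big).
\]

Let $x'=P_{V^\perp}G^+b$, so that $P_{V^\perp}x=x'/\gamma$. We have
$Gx'\in\mathcal A$. Hence, for every $h\in(U+E)^\perp$,
\[
1=\scalar{f+h}{Gx'}\le|P_{V^\perp}G^*(f+h)|\,|x'| .
\]
Minimize over $h$. The first factor becomes the distance of the Gaussian vector
$P_{V^\perp}G^*f$ from an independent subspace of codimension at most $m+1$ in
$V^\perp$. Thus $\E|x'|^{-2}\le(m+1)\E|f|^2$. With probability at least $0.9$ we
therefore have
\begin{equation}\label{eq:hidden}
|P_{V^\perp}x|\ge c\,\zeta\,\ee^{-m(R+n)/d}\ge c\,\zeta\,\ee^{-1000(R+n)t_0/B}.
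\end{equation}

Let $\Omega$ be the event that \eqref{eq:events} and \eqref{eq:hidden} hold. Its
probability is at least $0.6$. Replace $G$ by $G(P_V-P_{V^\perp})$. This changes
the sign of the unrevealed block, so it preserves the conditional law of $G$. It
also preserves $\Omega$ and $\hat x$, but it reverses $P_{V^\perp}x$.
Consequently
\[
\E\big[|\hat x-x|^21_\Omega\big]\ge\E\big[|P_{V^\perp}x|^21_\Omega\big],
\]
and the lemma follows.
\end{proof}

With $\psi=1$, Lemma~\ref{lem:edge} sees one scale of $L$ at a time. To recover
the integral in \eqref{eq:A} we need a polynomial that adds up all scales, while
its degree pays only for the most expensive one.

\begin{lemma}\label{lem:psi}
Let $0<t_0<1/2000$ and $\eta t_0\ge1$. Let $L\ge0$ be non-decreasing on $[0,1]$,
with $L(t_0)=0$ and $L(t)\le\eta t$ for $t\le1/2000$. Put
$I=\int_0^{1/2000}L(t)t^{-2}dt$. Then there is a polynomial $\psi$ of degree at
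most $n=\lceil72\eta\rceil$ with
\[
|\psi(t^2)|\le C\ee^{L(t)}\quad(t_0\le t\le1),\qquad
\psi(0)\ge\ee^{t_0(I-\eta)/42}-C .
\]
\end{lemma}

\begin{proof}
Consider the points $t_i=2^it_0\le1/2000$, $i\ge1$. Put $\delta_i=6t_i$ and
$a_i=(L(t_i)-L(t_{i-1}))/3$, and define
\[
F=\exp\sum_ia_i(w_i+2w_i^2),\qquad
w_i(z)=\frac{(1+\delta_i/2)(1-z)}{1+\delta_i-z}.
\]
Each $w_i$ maps the unit disc onto the disc $|w-\frac12|<\frac12$. So
$\re w_i=|w_i|^2\le1$ on the unit circle, and $\re w_i\le|w_i|^2$ outside it. We
substitute
\[
\lambda(z)=t_0^2-\frac{(1-z)^2}{4z}.
\]

For $t\in[t_0,1]$ there is $z$ with $|z|=1$, $\lambda(z)=t^2$ and $|1-z|\le2t$.
At this point $\re(w_i+2w_i^2)=4|w_i|^4-|w_i|^2\le3$. This value is non-positive
if $t\le t_i$, because then $|w_i|\le1/2$. Hence $|F(z)|\le\ee^{L(t)}$, and the
same holds at $1/z=\bar z$.

The zeros of $\lambda$ are $z_0$ and $1/z_0$, where $t_0\le1-z_0\le2t_0$ and
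$1/z_0\le1+3t_0$. We have $F(1/z_0)>0$ and $w_i(z_0)\ge t_0/(7t_i)$. Summation by
parts gives
\[
\log F(z_0)\ge\frac{t_0}7\sum_i\frac{a_i}{t_i}
\ge\frac{t_0}{42}\sum_i\frac{L(t_i)}{t_i}\ge\frac{t_0}{42}(I-\eta).
\]

Let $F_n$ be the Taylor polynomial of $F$ of degree $n$. We claim that
$|F-F_n|\le C$ for $|z|\le1+3t_0$. The function $F$ is analytic, also at
infinity, except at the points $1+\delta_i$. These are enclosed by the boundary
$\Gamma$ of the trapezoid
\[
\{u=1+v:\ 6t_0\le\re v\le1,\ |\operatorname{Im}v|\le\re v\}.
\]
Deforming the contour in Cauchy's remainder formula gives
\[
F(z)-F_n(z)=-\frac1{2\pi i}\oint_\Gamma F(u)\Big(\frac zu\Big)^{n+1}\frac{du}{u-z}.
\]
On $\Gamma$ write $r=\re v$. There $|v-\delta_i|\ge\frac12\max\{|v|,\delta_i\}$,
so $|w_i|\le3\min\{1,|v|/\delta_i\}$. Since $a_i\le\eta\delta_i/18$,
\[
\log|F(u)|\le27\sum_ia_i\min\{1,|v|^2/\delta_i^2\}\le6\eta|v|\le9\eta r .
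\]
Also $|z/u|\le\ee^{-r/4}$ and $|u-z|\ge r/2$. So the integrand is at most
$2\ee^{-9\eta r}/r$ in modulus. As $\eta t_0\ge1$, its integral over $\Gamma$ is
bounded by an absolute constant. This proves the claim.

The formula $\psi(\lambda(z))=F_n(z)+F_n(1/z)$ now defines the required
polynomial.
\end{proof}

We can prove the third assertion. Let $n=72000R$, and rescale so that
$B:=s_{10(N+n)}=1$. For large $C$ we have $s_{CN}\le1/2000$. So the failure of
\eqref{eq:A} for $(CN,CR)$ implies
\[
I=\int_0^{1/2000}\frac{L(t)}{t^2}\,dt\ge CR .
\]
Let $t_0$ be the largest number with $\varphi(t_0^2)=\varepsilon$. Then
$0<t_0<1/2000$, and $\varphi(t^2)=\varepsilon\ee^{L(t)}$ for $t\ge t_0$.

Suppose that $Rt_0\le1$, or that $L(t)\ge1000Rt$ for some $0<t\le1/2000$. Then
Lemma~\ref{lem:edge} with $\psi=1$, applied at $t_0$ or at $t$ respectively,
gives $e(\sigma;N,R)\ge c\varepsilon$. Otherwise Lemma~\ref{lem:psi} applies with
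$\eta=1000R$. For large $C$ it gives $\psi(0)\ge\ee^{CRt_0/50}$.
Lemma~\ref{lem:edge}, applied to $\psi/\psi(0)$, now yields
\[
e(\sigma;N,R)\ge c\varepsilon\exp\big(CRt_0/50-1000(R+n)t_0\big)\ge c\varepsilon .
\]

The fourth assertion needs a different instance. The solution is now carried by a
few large singular numbers. A Gaussian block hides their singular vectors.

\begin{lemma}\label{lem:mask}
There is an absolute constant $C_0$ with the following property. If
$0<S\le s_{C_0N}$ and $S\le t\le s_{R+3}/2$, then
\[
e(\sigma;N,R)\ge\varphi(t^2)\Big(\frac S{C_0t}\Big)^{2R}.
\]
\end{lemma}

\begin{proof}
Let $l=R+3$, and let $d$ be a large absolute multiple of $N$. We require
$C_0N\ge d+l$. Let $\Delta$ be diagonal with entries $t(1+j/(R+2))$,
$0\le j\le R+2$. Let $M$ be a $d\times d$ matrix from the Gaussian orthogonal
ensemble, with off-diagonal variance $S^2/(900d)$. Then $\|M\|\le S$ with
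probability at least $0.9$. With an independent Haar orthogonal matrix $O$ put
\[
T=O(\Delta\oplus M)O^*,\qquad
x=\varphi(t^2)\,l^{-1/2}\,O(\underbrace{1,\dots,1}_{l},0,\dots,0)^* .
\]
If $\|M\|\le S$, then $T\in\mathcal T$ and $x\in A_\varphi(T)$. Let
$H=O(\R^l\oplus0)$ and $P=P_{H^\perp}$.

We let the algorithm query $\hat x$ in an extra round, and also query $T^ix$ in
round $i$. Let $Z_i$ be the span of $Tx$ and of all queries and answers up to
round $i$. Its dimension is at most $9N$, and it contains
$K_i=\operatorname{span}(Tx,\dots,T^{i+1}x)$. We claim that, with probability at
least $0.8$, we have $\|M\|\le S$ and, for $0\le i\le R+1$,
\begin{equation}\label{eq:angle}
\dist(z,K_i)\le\Lambda_i|Pz|\quad(z\in Z_i),\qquad\Lambda_i=(1000t/S)^i .
\end{equation}
This is clear for $i=0$. Assume it for $Z=Z_{i-1}$, $K=K_{i-1}$ and
$\Lambda=\Lambda_{i-1}$.

Let $Q_1$ be spanned by the components of the new queries orthogonal to $Z$.
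Given what the algorithm has seen, the law of $H$ is invariant under orthogonal
maps that fix $Z$ pointwise. So $(Z+H)\cap Z^\perp$ is a uniformly random
subspace of $Z^\perp$, of dimension at most $l$. Represent it as the range of a
Gaussian matrix. The bounds on singular numbers show that, except with
probability $C\ee^{-cd}$,
\[
\dist(q,Z+H)\ge|q|/2\quad\text{for all }q\in Q_1 .
\]
For $z\in Z$ this gives $|q|\le2|P(z+q)|$, and so
\[
\dist(z+q,K)\le\Lambda|Pz|+|q|\le5\Lambda|P(z+q)| .
\]
Thus $\tilde Z=Z+Q_1$ satisfies \eqref{eq:angle} with $K$ and $5\Lambda$.

Let $Q^\circ$ be the span of the earlier queries, and $Q\subset\tilde Z$ the span
of all queries so far. Put $Q_2=\{q\in Q:Pq\perp PQ^\circ\}$. Then
$Q=Q^\circ+Q_2$, so $Z_i=\tilde Z+TQ_2$. Now condition on $O$ as well. The past
has revealed $T|_{H^\perp}$ only on $PQ^\circ$. Its block from $PQ_2$ to
$H^\perp\ominus P\tilde Z$ therefore has independent centered Gaussian entries of
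variance $S^2/(900d)$. Except with probability $C\ee^{-cd}$,
\[
\dist(PTq,P\tilde Z)\ge S|Pq|/60\quad\text{for all }q\in Q_2 .
\]
For $z'=z+Tq$ with $z\in\tilde Z$, it follows that $S|Pq|\le60|Pz'|$ and
$|Pz|\le61|Pz'|$. Since $\|T\|\le2t$ and $TK\subset K_i$,
\[
\dist(z',K_i)\le\dist(z,K)+2t\dist(q,K)\le5\Lambda(61+120t/S)|Pz'|\le\Lambda_i|Pz'| .
\]
The exceptional probabilities add up to at most $C(R+1)\ee^{-cd}\le0.1$. This
proves the claim.

As $\hat x\in Z_{R+1}$ and $Px=0$, we get
$\dist(x,K_{R+1})\le2\Lambda_{R+1}|\hat x-x|$. The left side is the minimum of
$|r(T)x|$ over polynomials of degree at most $R+2$ with $r(0)=1$. By
\eqref{eq:extra} it is at least $\varphi(t^2)l^{-1/2}(4\ee)^{-R-2}$. The lemma
follows.
\end{proof}

Suppose that \eqref{eq:B} fails for $(CN,CR)$, and put $S=s_{CN}$. Then
$\varphi(t^2)>\varepsilon(\ee t/S)^{CR}$ for some $t\in[S,s_{CR}]$. For large $C$
we have $2s_{CR}\le s_{R+3}$, so Lemma~\ref{lem:mask} applies and gives
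$e(\sigma;N,R)\ge\varepsilon$. This is the fourth assertion, and the theorem is
proved.\qed

\begin{proof}[Proof of the corollary]
For $s_j=j^{-p}$ we have $\rho_D^2\asymp D/s_D^2$ and $s_{D+1}\asymp s_D$. So
$\alpha(\sigma)\asymp\sup_{D\ge1}\min\{\varphi(s_D^2),\sigma\rho_D\}$. Here one
sequence decreases and the other increases, so $\alpha^2(\sigma)$ has the order
\eqref{eq:DM}.

Next we show, for any sequence $(s_j)$, that
\begin{equation}\label{eq:doubling}
\beta(N,R)\asymp\varphi(t_1^2),\qquad t_1=s_N/R,\quad R\ge\log_2K .
\end{equation}
If $\varepsilon<\varphi(t_1^2/4)/\ee$, then $L>1$ on $[t_1/2,s_N]$, and
\eqref{eq:A} fails. Conversely, let $\varepsilon>K^m\varphi(t_1^2)$. Then
\[
L(t)\le\log K\,\big(\log_2(t/t_1)+1-m\big)_+ .
\]
For $m$ large, depending only on $K$, this implies \eqref{eq:A} and \eqref{eq:B}.
Finally, constant factors in $N$ and $R$ change $\varphi(N^{-2p}R^{-2})$ only by
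a constant factor.
\end{proof}

\begin{remark}
The corollary remains true if the operators must also satisfy
$s_j(T)\ge s_{2j}$ up to any prescribed index. To see this, construct the hard
instances for the sequence $(s_{2j})$, and add a known diagonal block with
entries $s_{2j}$.
\end{remark}

\section{Discussion and examples}

The bound \eqref{eq:DM} of \cite{DM}, which adapts the arguments of \cite{DLM},
places no limit on computation. For deterministic algorithms, bounded noise and
power source conditions, Nemirovsky \cite{Nem} determined the number of operator
evaluations that is needed. The faster convergence of conjugate gradients for
decaying or outlying singular numbers is classical, see \cite{AL,Hanke}.
Conjugate gradients under white noise are studied in \cite{BM}. Deterministic
lower bounds rest on an adversary who reacts to the queries. They do not apply to
\eqref{eq:model}, where the noise itself supplies random vectors.

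For randomized algorithms the known bounds are stated through the condition
number $\kappa$. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} proved a
lower bound for positive definite systems that is sharp up to logarithms.
Derezi\'nski, Epperly and Meyer \cite{DEM}, building on \cite{Chewi}, obtained
the sharp order $\kappa\log(1/\varepsilon)$ for general systems, and a version
with outlying singular numbers; see also \cite{Shamir}. The instances behind
their main bound have dimension a high power of $\kappa$. They have too many
singular numbers of a given size to be used in $\mathcal T$. Wu and Fang
\cite{WF} give a bound in linear dimension for constant relative residual.
Lemma~\ref{lem:edge} works in dimension proportional to the work, at every
accuracy, and it separates depth from work. Tradeoffs between rounds and
measurements for matrix recovery appear in \cite{KW}. We know of no earlier
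result of this kind for regularization.

Several of our tools are borrowed. Conditioning on the unexplored block of a
Gaussian matrix comes from \cite{SER,BHSW}. Following the overlap with a hidden
subspace, as in Lemma~\ref{lem:mask}, is the method of \cite{SER}. Adding random
vectors to the right-hand side of a block Krylov solver was analyzed in
\cite{CHLZ}. For low-rank approximation, arbitrary block sizes are treated in
\cite{CEMMR}, with a logarithmic dependence on spectral gaps.
Lemma~\ref{lem:interp} avoids gaps by means of the scalar factor $\Pi$, whose
zeros are weighted Fekete points. Evaluating matrix functions by contour
integrals is standard \cite{HHT}. The integral in \eqref{eq:A} is the logarithmic
integral of the theory of functions of exponential type \cite{Koosis}.

The theorem has some limits. Only applications of $T$ and $T^*$ are counted, and
arithmetic is exact. The index function and the noise level are known. The error
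is the worst case over $\mathcal T$, and we claim no lower bound for each fixed
sequence of singular numbers.

\medskip

Table~\ref{tab:rates} treats the four combinations of operator and smoothness
considered in \cite{DM}. Three of them follow from \eqref{eq:doubling}. In the
remaining case $s_j=j^{-p}$ and $\varphi(s_j^2)=\ee^{-\kappa j}$. There
\eqref{eq:A} holds as soon as $\varepsilon\ge\ee^{-\kappa N}$, while \eqref{eq:B}
reads
\[
\log(1/\varepsilon)\le\min_{R\le u\le N}\{\kappa u+pR\log(N/u)+R\}
\asymp R\log(\ee N/R).
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
 & $s_j=j^{-p}$ & $s_j=\ee^{-pj}$\\\hline
$\varphi(t)$ & $t^{\kappa/(2p)}$ & $\log^{-\kappa}(\ee+1/t)$\\
$\alpha(\sigma)$ & $\sigma^{\kappa/(\kappa+p+1/2)}$ & $\log^{-\kappa}(1/\sigma)$\\
$\beta(N,R)$ & $N^{-\kappa}R^{-\kappa/p}$ & $N^{-\kappa}$\\
budget & $NR^{1/p}\gtrsim\sigma^{-1/(\kappa+p+1/2)}$ & $N\gtrsim\log(1/\sigma)$\\\hline
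$\varphi(t)$ & $\exp(-\kappa t^{-1/(2p)})$ & $t^{\kappa/(2p)}$\\
$\alpha(\sigma)$ & $\sigma\log^{p+1/2}(1/\sigma)$ &
$\big(\sigma\sqrt{\log(1/\sigma)}\big)^{\kappa/(\kappa+p)}$\\
$\beta(N,R)$ & $\exp\big(-\Theta(R\log(\ee N/R))\big)$ & $\ee^{-\kappa N}R^{-\kappa/p}$\\
budget & $R\log(\ee N/R)\gtrsim\log(1/\sigma)$ & $N\gtrsim\log(1/\sigma)$\\\hline
\end{tabular}
\vspace*{.5\baselineskip}
\caption{\small Orders as $\sigma\to0$, for $R_0\le R\le N$. The budget is
necessary and sufficient, up to constant factors, for the error
$O(\alpha(\sigma))$.}
\label{tab:rates}
\end{table}

The rates $\alpha(\sigma)$ agree with those of \cite{DM}, apart from the
logarithm in the last case. That factor appears because $\mathcal T$ also
contains operators whose leading singular numbers are all equal.

Ding and Math\'e distinguish the ill-posedness of the operator from that of the
statistical problem. The table shows that the need for sequential computation
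differs from both. For severely ill-posed operators a bounded number of rounds is
enough. For power decay and power smoothness, work can be exchanged for depth
along the curve $NR^{1/p}\asymp D_*$. Power decay with analytic smoothness has
the best statistical rate, yet it is the hardest case to parallelize: multiplying
the work by a large factor divides the depth only by the logarithm of that
factor.

\begin{thebibliography}{99}

\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the
preconditioned conjugate gradient method}, Numer. Math. 48 (1986).

\bibitem{BM} G.~Blanchard and P.~Math\'e, \emph{Discrepancy principle for
statistical inverse problems with application to conjugate gradient iteration},
Inverse Problems 28 (2012).

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth, \emph{The
gradient complexity of linear regression}, COLT 2020, arXiv:1911.02212.

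\bibitem{CEMMR} T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco and A.~Rao,
\emph{Does block size matter in randomized block Krylov low-rank approximation?},
preprint, 2025.

\bibitem{CHLZ} T.~Chen, C.~Huber, E.~Lin and H.~Zaid, \emph{Preconditioning
without a preconditioner using randomized block Krylov subspace methods},
preprint, 2025.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan,
\emph{Query lower bounds for log-concave sampling}, J. ACM 71 (2024).

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random
matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces I,
North-Holland, 2001.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer, \emph{The
matrix-vector complexity of $Ax=b$}, arXiv:2602.04842.

\bibitem{DM} L.~Ding and P.~Math\'e, \emph{Minimax rates for statistical inverse
problems under general source conditions}, arXiv:1707.01706.

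\bibitem{DLM} D.~L. Donoho, R.~C. Liu and B.~MacGibbon, \emph{Minimax risk over
hyperrectangles, and implications}, Ann. Statist. 18 (1990).

\bibitem{HHT} N.~Hale, N.~J. Higham and L.~N. Trefethen, \emph{Computing
$A^\alpha$, $\log(A)$, and related matrix functions by contour integrals}, SIAM
J. Numer. Anal. 46 (2008).

\bibitem{HMT} N.~Halko, P.~G. Martinsson and J.~A. Tropp, \emph{Finding structure
with randomness}, SIAM Rev. 53 (2011).

\bibitem{Hanke} M.~Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed
Problems}, Longman, 1995.

\bibitem{KW} P.~Kacham and D.~P. Woodruff, \emph{Lower bounds on adaptive sensing
for matrix recovery}, arXiv:2311.17281.

\bibitem{Koosis} P.~Koosis, \emph{The Logarithmic Integral I}, Cambridge
University Press, 1988.

\bibitem{Nem} A.~S. Nemirovsky, \emph{Information-based complexity of linear
operator equations}, J. Complexity 8 (1992).

\bibitem{Shamir} O.~Shamir, \emph{A simple complexity lower bound for solving
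$Ax=b$}, arXiv:2609.10874.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht, \emph{Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC
2018.

\bibitem{WF} W.~Wu and C.~Fang, \emph{Randomized matvec lower bounds for
simplex-based matrix games}, arXiv:2610.02095.

\end{thebibliography}

\end{document}
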